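# Polynomial Adaptivity Is Necessary for Deterministic Maximization of Non-submodular Functions with a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone set function with generic submodularity ratio at least $\gamma$ over a matroid on $n$ elements, in few rounds of value queries. Our main result is that, for every fixed $\gamma<1$, a deterministic algorithm with polynomially many queries needs $n^{\Omega(1)}$ rounds to reach any constant approximation ratio. This holds even for a cardinality constraint. In contrast, a randomized algorithm reaches $1-e^{-\gamma^2}-\varepsilon$ on every matroid in polylogarithmically many rounds. The lower bound has the right form: for all fixed $\gamma\in(0,1]$ and $\varepsilon,\delta>0$, we reach the same ratio deterministically in $O(n^\delta)$ rounds with $n^{O(1/\delta^4)}$ queries. The lower bound does not cover the submodular case $\gamma=1$.

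**Keywords:** Non-submodular optimization · Matroid constraint · Submodularity ratio · Adaptive complexity · Derandomization

## 1 Introduction

The sequential maximization of a monotone submodular function over a matroid is well understood. Călinescu et al. [8] reached the ratio $1-1/e$, which polynomially many queries cannot improve [18]. Their algorithm is randomized, as is the local search of Filmus and Ward [13]. Buchbinder and Feldman [7] later obtained $1-1/e-\varepsilon$ deterministically.

The parallel version of the problem counts rounds of queries. Balkanski and Singer [6] proved that a constant ratio needs $\Omega(\log n/\log\log n)$ rounds. Polylogarithmically many rounds suffice for $1-1/e-\varepsilon$ on every matroid [5,9,12]. All these algorithms sample, either to choose elements or to estimate the multilinear extension. Li et al. [17] proved a polynomial lower bound on rounds, but only for ratios that tend to $1-1/e$.

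Many objectives are only close to submodular, and Das and Kempe [10] introduced a submodularity ratio to analyze them. We use the element-wise version, the *generic submodularity ratio* $\gamma$. It allows a marginal profit to grow by a factor of at most $1/\gamma$ when the set grows. For such functions, randomized sequential algorithms reach $1-e^{-\gamma}-\varepsilon$ on every matroid; see Fu et al. [15] and the references there. In parallel, Qian and Singer [20] treated a related class under a cardinality constraint. Sun, Xu, Zhang and Zhou [21] carried the adaptive sequencing method of [5] over to the generic ratio, and stated the guarantee $1-e^{-\gamma^2}-O(\varepsilon)$ on matroids for $\gamma$ close to 1. They stress that their sequences are generated at random. We ask whether this is a feature of the method or of the problem.

The closest results on this question concern other settings. Karp et al. [16] found a polynomial gap between deterministic and randomized parallel search in independence systems. A recent preprint [22] shows that a deterministic $(1-1/e)$-approximation needs $\Omega(n^{4/3})$ queries. For unconstrained submodular maximization, Adamczyk et al. [1] derandomized the one-round ratio $1/4$ up to $\varepsilon$.

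### 1.1 Our Contribution

We show that an arbitrarily small constant departure from submodularity makes randomness indispensable.

**Theorem 1.1.** *Let $\gamma,\alpha\in(0,1)$ and $L=\lceil 5\lceil 3/\alpha\rceil/(1-\gamma)\rceil$. Let $n,c,r$ be positive integers with*
$$\log n\ \ge\ L^{3L^2}c^{L+1}\log(r+1).\tag{1}$$
*There is $k\le n$ with the following property. For every deterministic $r$-adaptive algorithm with at most $n^c$ queries per round, there is a normalized monotone function on $n$ elements, with generic submodularity ratio at least $\gamma$, on which the algorithm's output under the constraint $|S|\le k$ has value less than $\alpha\cdot\mathtt{OPT}$.*

The algorithm may query infeasible sets and use unlimited computation. For fixed $\gamma,\alpha,c$ the theorem gives $n^{\Omega(1)}$ rounds, with a small exponent that we have not optimized. To our knowledge, the best published bound for an arbitrary constant ratio in this class is the $\Omega(\log n/\log\log n)$ of [6]. The theorem also lets $\gamma$ tend to 1. For fixed $c$ and $1-\gamma=\alpha=(\log\log n)^{-1/6}$, it gives $2^{(\log n)^{1-o(1)}}$ rounds.

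The exponent must depend on $c$, because queries can be traded for rounds. As in [21], only value queries count towards adaptivity.

**Theorem 1.2.** *Fix $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$. Consider normalized monotone functions with generic submodularity ratio at least $\gamma$, and an arbitrary matroid.*

*(a) For every $R\in[2,n]$, a deterministic algorithm finds an independent set of value at least $(1-e^{-\gamma^2}-\varepsilon)\mathtt{OPT}$ in $O(R\log^5 n)$ rounds. It uses $n^{O((\log n/\log R)^4)}$ queries and time.*

*(b) A randomized polynomial-time algorithm finds such a set with probability $1-o(1)$ in $O(\log^5 n)$ rounds.*

This is the ratio of [21], for every $\gamma$ and without a rounding step. At $\gamma=1$, part (a) gives a deterministic polynomial-time $(1-1/e-\varepsilon)$-approximation in $O(n^\delta)$ rounds for each fixed $\delta>0$. The two theorems combine as follows.

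**Corollary 1.3.** *Fix $\gamma\in(0,1)$ and $0<\alpha<1-e^{-\gamma^2}$. Consider $\alpha$-approximation over matroids for the functions of Theorem 1.2.*

*(a) Deterministic algorithms with polynomially many queries can use $O(n^\delta)$ rounds for every fixed $\delta>0$, but cannot use $n^{o(1)}$ rounds. As $\delta\to0$, the best query exponent lies between $\Omega(\delta^{-1/(L+1)})$ and $O(\delta^{-4})$.*

*(b) With polylogarithmically many rounds, a deterministic algorithm needs $2^{(\log n)^{1+\Omega(1)}}$ queries. A randomized algorithm can use polynomially many queries, but then needs $(\log n)^{1+\Omega(1)}$ random bits.*

### 1.2 Technical Overview

The adversary must make every small queried set cheap while some feasible set stays valuable. Balcan and Harvey [4] built matroids in which prescribed sets are cheap, provided that these sets form an expanding family. Queries can overlap arbitrarily, so we need a different construction. It has three steps.

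1. For any polynomial family of small sets, we find a sparse hypergraph of bounded rank that is dense inside each member. This uses the spread-kernel argument known from the sunflower problem [3].
2. We iterate the first step on the links of the hypergraph and obtain a tower of hypergraphs. Each pair of consecutive levels defines a function that may be far from submodular. The errors telescope, so the average of $L$ such functions has diminishing returns up to $3/L$.
3. We join the functions of different rounds by a stopping rule with a heavy tail. Earlier answers remain valid, and the error does not grow with the number of rounds. The rule is in the spirit of the sparse vector technique of differential privacy [11].

The algorithm is a local search on the potential of Buchbinder and Feldman [7]. As in adaptive sequencing [5], each round either finds a good block of elements or filters many candidates. The blocks come from Nisan–Wigderson designs [19], through a perturbation like those used to build Ruzsa–Szemerédi graphs [2,14].

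### 1.3 Organization

Section 2 fixes the notation. Section 3 describes the adversary and the algorithm. Section 4 states the lemmas and derives the theorems, and Sect. 5 concludes. The appendix proves all the lemmas.

## 2 Preliminaries

Let $N=[n]$, and let $\log$ denote the logarithm to base 2. A function $f:2^N\to\mathbb R$ is *normalized* if $f(\emptyset)=0$, and *monotone* if $f(S)\le f(T)$ for $S\subseteq T$. We write $S+j=S\cup\{j\}$, $S-j=S\setminus\{j\}$, $f_S(A)=f(S\cup A)-f(S)$ and $x^+=\max\{x,0\}$.

**Definition 2.1.** *A monotone function $f$ has generic submodularity ratio at least $\gamma$ if $f_S(j)\ge\gamma f_T(j)$ for all $S\subseteq T\subseteq N$ and $j\notin T$.*

The inequality is trivial for $j\in T$. The continuous ratio of [21] requires $\partial_jF(\mathbf x)\ge\gamma\,\partial_jF(\mathbf y)$ for $\mathbf x\le\mathbf y$, where $F$ is the multilinear extension. The two ratios are equal: one direction follows by taking integral points, and the other by coupling the two random sets monotonically. Our results therefore apply to both.

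**Definition 2.2.** *An algorithm is $r$-adaptive if it makes its value queries in at most $r$ batches, each depending only on the answers to earlier batches and on its random bits, if any. Its output need not have been queried.*

A matroid $\mathcal M$ of rank $k$ is given by an independence oracle, and $\mathcal M/S$ is its contraction by $S$. The largest value of an independent set is $\mathtt{OPT}$. Algorithms know $\gamma$. Bounds on rounds and queries hold on every run.

## 3 The Adversary and the Algorithm for Non-submodular Set Functions

### 3.1 The Adversary

Fix the parameters of Theorem 1.1 and set
$$\lambda=\lceil3/\alpha\rceil,\qquad p=2(L+1),\qquad t_\ell=2c\,p^\ell\quad(0\le\ell\le L+1),$$
$$C_1=((r+1)\lambda^2)^L,\qquad C_{\ell+1}=C_\ell^{5t_\ell},\qquad K=C_{L+1},\qquad k=K/\lambda,\qquad s_\ell=K/C_\ell .$$
Then $L\ge20$, $k$ is an integer, and $s_1\ge\dots\ge s_{L+1}=1$.

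A *hypergraph* $H$ is a family of nonempty subsets of $N$, called edges. The *link* of a set $T$ is $\{j\notin T:T+j\in H\}$. A set $Y$ is *$t$-covered* by $H$ if every $t$-element subset of $Y$ contains an edge. This property survives shrinking $Y$, increasing $t$ and enlarging $H$.

For a family $\mathcal F$, let $\deg(E)$ be the number of its members that contain $E$. Define
$$W(\mathcal F,t)=\{E:\ 1\le|E|\le t,\ \deg(E)>0,\ \deg(E)\ge n^{-1/p}\deg(E-x)\text{ for all }x\in E\}.$$

**Definition 3.1 (Tower).** *A tower is a chain of hypergraphs $H_1\subseteq\dots\subseteq H_{L+1}$ such that the edges of $H_\ell$ have size at most $t_\ell$ and, for $\ell\le L$, every link of $H_\ell$ is $t_{\ell+1}$-covered by $H_{\ell+1}$.*

A tower defines weighted edge counts, degrees and profits:
$$P_\ell(X)=\sum_{E\in H_\ell,\ E\subseteq X}s_\ell^{1-|E|},\qquad D^\ell_j(S)=\sum_{E\in H_\ell,\ j\in E\subseteq S+j}s_\ell^{1-|E|},\qquad a^\ell_j(S)=\bigl(1-L\,D_j^\ell(S)\bigr)^+ .$$
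The profit $a_j^\ell(S)$ does not depend on whether $j\in S$. It does not increase when $S$, $\ell$ or the hypergraphs grow. Put
$$h_\ell(S)=\max_{X\subseteq S}\Bigl[\sum_{x\in X}a_x^\ell(S)-P_{\ell+1}(X)\Bigr],\qquad h=\frac1L\sum_{\ell=1}^Lh_\ell,\qquad \mu_j(S)=\frac1L\sum_{\ell=1}^La_j^\ell(S).\tag{2}$$

In stage $i$, the adversary builds a family $\mathcal F_i$ and a tower $(H^i_\ell)_\ell$. Let $h^i$ and $\mu^i_j$ be the functions (2) of that tower. For $i\le r$ let
$$d_i(S)=s_1+\min_{Q\in\mathcal F_i}|S\setminus Q|,\qquad \pi_i(S)=\bigl(s_1/d_i(S)\bigr)^{1/L},$$
and let $\pi_{r+1}\equiv1$. Think of passing through the stages and stopping at stage $i$ with probability $\pi_i(S)$. The stopping stage has distribution
$$\omega_i(S)=\pi_i(S)\prod_{i'<i}(1-\pi_{i'}(S)).$$

**Algorithm 1. Adversary**

Start with $H^0_\ell=\emptyset$ for all $\ell$. For $i=1,\dots,r+1$:

1. If $i\le r$, let $\mathcal F_i$ consist of $\emptyset$ and the queries of round $i$ that have size at most $K$. Let $\mathcal F_{r+1}$ consist of $\emptyset$ and the output.
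2. Set $H_1^i=H_1^{i-1}\cup W(\mathcal F_i,t_1)$.
3. For $\ell=1,\dots,L$, set $H^i_{\ell+1}=H^{i-1}_{\ell+1}\cup H^i_\ell\cup W(\{\text{nonempty links of }H^i_\ell\},t_{\ell+1})$.
4. If $i\le r$, answer each query $Q$ of round $i$ with $\min\{k,\ |Q|/\lambda+\sum_{i'\le i}\omega_{i'}(Q)h^{i'}(Q)\}$.

The hard function is
$$f(S)=\min\{k,\ |S|/\lambda+G(S)\},\qquad G(S)=\sum_{i=1}^{r+1}\omega_i(S)h^i(S).\tag{3}$$

### 3.2 The Algorithm

Delete the loops of $\mathcal M$ and assume $k\ge1$. Set
$$q=\lceil5/\varepsilon\rceil,\quad \eta=\frac1{q^2},\quad \rho=\frac{\eta}{8q},\quad \kappa=\frac{\gamma^2(1-\eta)^2}{q},\quad \Lambda=\Bigl\lceil\frac{\ln(k/\eta)}{\eta}\Bigr\rceil,\quad \Delta=\Bigl\lfloor\frac{4\ln(qn)}{\rho}\Bigr\rfloor+1 .$$

Following [7], replace each element by $q$ parallel copies, one of each color. This gives a matroid $\mathcal M'$ on $N'=N\times[q]$. For $S\subseteq N'$ and $J\subseteq[q]$, let $S_J$ be the set of elements that have a copy in $S$ with a color in $J$. Let $F_a(S)$ be the average of $f(S_J)$ over all $J$ with $|J|=a$. The potential is
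$$g(S)=\sum_{a=1}^q\frac{(1+\kappa)^{a-1}}{a}F_a(S).$$
Each function $S\mapsto f(S_J)$ is monotone with ratio at least $\gamma$, and hence so is $g$.

Fix an order on $N'$. For a base $S$ and $u\in S$, let $S[u]$ consist of $u$ and the later elements of $S$ of the same color. Define
$$w(u)=\gamma^{-1}g_{S\setminus S[u]}(u),\qquad \tau_a=(1-\eta)^ag(S),\qquad \sigma_a=\frac{\eta\, g(S)}{\Lambda\Delta\tau_a},\qquad S^a=\{u\in S:w(u)>\tau_{a+2}\}.$$

The first subroutine tries to swap part of a block $A$ into $S$. It is deterministic and takes one round.

**Algorithm 2. Test**

**Input:** a base $S$, a level $a$, and a nonempty block $A\subseteq N'\setminus S$.

1. Choose a maximal $I\subseteq A$ that is independent in $\mathcal M'/S^a$. If $|I|<|A|/2$, mark the elements of $A\setminus I$ as *spanned* and fail.
2. Extend $S^a\cup I$ to a base $(S\setminus D)\cup I$, where $D\subseteq S\setminus S^a$. Let $D'$ be a largest color class of $D$.
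3. Augment $S\setminus D'$ from $(S\setminus D)\cup I$ to a base $S'=(S\setminus D')\cup I'$. Here $I'\subseteq I$, because $S\setminus D\subseteq S\setminus D'$.
4. Query the marginal profits in $g$ of the elements of $I'$, added in order to $S\setminus D'$. Mark an element as *slow* if its marginal profit is below $\tau_{a+1}$.
5. If at most $\eta|I'|/2$ elements are slow, succeed with $S'$. Otherwise fail.

The next object takes the place of the random sequence in [5,21].

**Definition 3.2 (Fan).** *A fan on a set $X$ consists of a set $B\subseteq X$ and blocks $(A_j)_{j\in X}$ with $j\in A_j\subseteq B+j$. A distribution on fans is $(b,R)$-balanced if the following hold for a random fan and an independent uniform $j\in X$.*

*(i) Conditioned on the set $A_j$, the element $j$ is uniform in $A_j$.*

*(ii) $\mathbb E|B|\le b$.*

*(iii) $\Pr[|A_j|\ge b/(4R)]\ge1/2$.*

Suppose that all blocks of a fan have been tested. Call $j$ *useful* if $|A_j|\ge b/(4R)$ and the test of $A_j$ either succeeds or marks $j$. Call the fan *good* if $|B|\le4b/\rho$ and at least $\rho|X|/2$ elements are useful.

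**Algorithm 3. Improve**

**Input:** a base $S$ with $g(S)\ge\max_j g(\{j\})>0$.

1. Query $g(S)$ and the weights $w(u)$. Give level 0 to every element of $N'\setminus S$.
2. For $a=0,\dots,\Lambda-1$, let $X$ be the set of elements of level $a$. While $X\neq\emptyset$:
   - (a) Extract from $X$ disjoint sets of size $\lfloor\sigma_a\rfloor+1$, each independent in $\mathcal M'/S^a$, for as long as possible. Replace $X$ by their union. The *leftover* elements keep level $a$. If $X=\emptyset$, go to the next level.
   - (b) Let $b=\rho^2\sigma_a/16$. Test in parallel all blocks of the fans listed by Lemma 4.5, and choose a good fan.
   - (c) If the test of $A_j$ succeeded for some useful $j$, return the resulting base.
   - (d) Otherwise take every useful $j$ that is slow in $A_j$, give it level $a+1$, and remove it from $X$.
3. Report that $S$ is *stable*.

The main algorithm starts from a base containing a singleton of largest $g$-value. If that value is 0, then $g\equiv0$ and any base is optimal. Otherwise it calls Improve repeatedly until the base $S$ is stable, and outputs $S_{[q]}$.

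## 4 Analysis

We begin with the adversary. The first lemma holds however the members of the family overlap.

**Lemma 4.1.** *Let $\mathcal F$ have fewer than $n^t$ members, each of size at most $M$. Then every member is $pt$-covered by $W(\mathcal F,pt)$, and every link of this hypergraph has size at most $Mn^{1/p}$.*

The links stay small through all levels, which leaves room for a valuable feasible set.

**Lemma 4.2.** *Each stage of Algorithm 1 produces a tower. Every member of $\mathcal F_i$ is $t_1$-covered by $H_1^{i'}$ for all $i'\ge i$. Some set $O$ of size $k$ contains no edge of $H^{r+1}_{L+1}$.*

The next lemma is the core of the lower bound. It shows that the marginal profits of $h$ follow the non-increasing function $\mu_j$.

**Lemma 4.3.** *For every tower, $0\le h(S)\le|S|$, and the following hold.*

*(a) If $|S|<K$ and $j\notin S$, then $\mu_j(S)-3/L\le h_S(j)\le\mu_j(S)$.*

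*(b) If $Q$ is $t_1$-covered by $H_1$, then $h(S)\le s_1+|S\setminus Q|$ for all $S$.*

*(c) If $O$ contains no edge of $H_{L+1}$, then $h(O)=|O|$.*

Joining the stages adds an error of only $1/L$, and the linear term in (3) absorbs all the errors.

**Lemma 4.4.** *The function $f$ in (3) is normalized and monotone, has generic submodularity ratio at least $\gamma$, and agrees with every answer of Algorithm 1.*

We turn to the algorithm. Balanced distributions with small support exist.

**Lemma 4.5.** *Let $|X|\le n'$, $0<b<|X|$ and $2\le R\le n'$. In time $2^{O(\log^5n'/\log^4R)}$ one can list fans on $X$ whose uniform distribution is $(b,R)$-balanced. Moreover, a $(b,2)$-balanced distribution can be sampled in polynomial time.*

Algorithm 3 uses this with $n'=qn$. The condition $b<|X|$ holds there because $|X|>\sigma_a$.

**Lemma 4.6.** *In Algorithm 3, a fan drawn from a $(b,R)$-balanced distribution is good with probability at least $\rho/4$. The while loop runs at most $\Delta$ times per level. A base $S'$ returned in Step 2(c) satisfies*
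$$g(S')\ge\Bigl(1+\frac{\rho^3\eta}{64R\Lambda\Delta}\Bigr)g(S).$$

If no base is returned, the levels certify approximate local optimality.

**Lemma 4.7.** *If $S$ is stable, then every independent set $Z$ of $\mathcal M'$ satisfies*
$$\gamma\, g_S(Z)\le(1-\eta)^{-2}\sum_{u\in S}w(u)+3\eta\, g(S).$$

**Lemma 4.8.** *If $S$ is stable, then $f(S_{[q]})\ge(1-e^{-\gamma^2}-\varepsilon)\mathtt{OPT}$.*

We can now prove the main results.

**Proof of Theorem 1.1.** Run the algorithm against Algorithm 1, and let $Q$ be its output, with $|Q|\le k$. By Lemma 4.4, $f$ is an admissible function on which the algorithm outputs $Q$. Lemmas 4.2 and 4.3(c) give $h^i(O)=k$ for every $i$. Hence $\mathtt{OPT}=f(O)=k$.

By Lemma 4.3(b), $h^{r+1}(Q)\le s_1\le KC_1^{-1/L}$. For $i\le r$, Lemma 4.3 gives
$$h^i(Q)\le\min\{d_i(Q),K\}\le d_i(Q)^{1/L}K^{1-1/L}.$$
Therefore
$$\omega_i(Q)h^i(Q)\le\pi_i(Q)h^i(Q)\le s_1^{1/L}K^{1-1/L}=KC_1^{-1/L}.$$
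Summing over the stages gives $G(Q)\le(r+1)KC_1^{-1/L}=k/\lambda$. Thus $f(Q)\le2k/\lambda<\alpha k$. □

**Proof of Theorem 1.2.** Lemma 4.8 gives the ratio. Every base has $g$-value at most $(k/\gamma)\max_jg(\{j\})$. By Lemma 4.6, for fixed $\gamma$ and $\varepsilon$ there are $O(R\Lambda\Delta\log n)$ calls to Improve. Each call takes at most $\Lambda\Delta+1$ rounds. Since $\Lambda,\Delta=O(\log n)$, the total is $O(R\log^5n)$.

Testing one fan takes $O(2^qqnk)$ queries to $f$ and polynomial time. Part (a) now follows from Lemma 4.5.

For (b), take $R=2$. In Step 2(b), use $\lceil4\rho^{-1}\ln n\rceil$ independent samples of a balanced fan, and stop if none is good. This happens with probability at most $1/n$ per round, so the total failure probability is $o(1)$. □

**Proof of Corollary 1.3.** The upper bounds follow from Theorem 1.2, with $R=n^{\delta/2}$ for (a).

If $c$ is fixed and $r=n^{o(1)}$, then (1) holds for large $n$. If $r=O(n^\delta)$ and $\delta$ is small, it holds for large $n$ with $c=\lfloor(2\delta L^{3L^2})^{-1/(L+1)}\rfloor$. If $r$ is polylogarithmic, it holds with some $c=\Omega((\log n/\log\log n)^{1/(L+1)})$. This gives the deterministic lower bounds.

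Finally, suppose an algorithm uses $\beta$ random bits. Run it on all $2^\beta$ bit strings in parallel, and compare the outputs in one more round. The result is deterministic and makes $2^\beta n^{O(1)}$ queries, which gives the bound on $\beta$. □

## 5 Conclusions

For every fixed generic submodularity ratio below 1, no constant-ratio algorithm with $n^{o(1)}$ rounds and polynomially many queries can be deterministic. Any fixed power of $n$ rounds is enough, at a cost in the query exponent.

Three questions remain. The first is whether the lower bound holds at $\gamma=1$; our proof needs the slack $1-\gamma$ to absorb errors of order $1/L$. The second is the true dependence of the query exponent on $\delta$. The third is whether Theorem 1.2(a) can reach the ratio $1-e^{-\gamma}-\varepsilon$.

## Appendix: Proofs of the Lemmas

### Proof of Lemma 4.1

If the link of $T$ is nonempty, then $\deg(T)>0$. Each $j$ in the link has $\deg(T+j)\ge n^{-1/p}\deg(T)$, while $\sum_{j\notin T}\deg(T+j)\le M\deg(T)$. So the link has at most $Mn^{1/p}$ elements.

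Let $E_0$ be a subset of a member with $|E_0|=pt$. Choose $E\subseteq E_0$ to maximize $\deg(E)n^{|E|/p}$. This quantity is at least $n^t$ at $E_0$ and less than $n^t$ at $\emptyset$, so $E\ne\emptyset$. Comparing $E$ with each $E-x$ shows that $E$ is an edge. □

### Proof of Lemma 4.2

We have $|\mathcal F_i|\le n^c+1<n^{t_0}$. A hypergraph with edges of size at most $t_\ell$ has fewer than $n^{t_\ell}$ nonempty links. Since $t_{\ell+1}=pt_\ell$, Lemma 4.1 gives the first two assertions.

We claim that the links of $H_\ell^i$ have size at most $M_\ell=K(Kn^{1/p})^\ell$. For $\ell=1$ their size is at most $(r+1)Kn^{1/p}\le M_1$. The hypergraph $H^i_{\ell+1}$ is the union of $H^i_\ell$ and at most $r+1$ hypergraphs $W$ built from links of level $\ell$. Its links therefore have size at most $M_\ell(1+(r+1)n^{1/p})$. This is at most $M_{\ell+1}$ because $K\ge r+2$. At the top level, $M_{L+1}=K^{L+2}\sqrt n$.

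Write $t=t_{L+1}$ and build $O$ one element at a time. An element is forbidden if it is already in $O$, or lies in the $H^{r+1}_{L+1}$-link of a subset of $O$ of size less than $t$. While $|O|<k$, the number of forbidden elements is less than
$$K+K^tM_{L+1}\le K^{t+L+3}\sqrt n .$$

It remains to show that this is at most $n$. Since $L\ge20$, we have $5t_\ell\le10c(3L)^L\le cL^{2L}$ for $\ell\le L$. Also $\log C_1\le L^2\log(r+1)$, and $2(t+L+3)\le8c(3L)^{L+1}\le cL^{2L+3}$. Hence
$$2(t+L+3)\log K\le L^{2L^2+2L+5}c^{L+1}\log(r+1)\le\log n$$
by (1). □

### Proof of Lemma 4.3

Taking $X=\emptyset$ gives $h_\ell\ge0$, and $a_x^\ell\le1$ gives $h_\ell(S)\le|S|$. Taking $X=O$ gives (c).

Fix $\ell\in[L]$ and write $t=t_{\ell+1}$ and $s=s_{\ell+1}$. Since $Lt\le t_\ell^3\le4^{t_\ell}\le C_\ell^{2t_\ell}$, we have
$$\frac{t^2s}{s_\ell}\,C_\ell^{t_\ell-1}=t^2C_\ell^{-4t_\ell}\le\frac1{L^2}.\tag{4}$$
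Let $X$ be an inclusion-minimal maximizer in the definition of $h_\ell(S)$.

*Claim.* If $Y\subseteq X$ is $t$-covered by $H_{\ell+1}$, then $|Y|\le t^2s$.

By minimality, $D_x^{\ell+1}(X)<a_x^\ell(S)\le1$ for all $x\in X$. So every edge $E\subseteq Y$ of $H_{\ell+1}$ has at least two elements. Summing over $x\in Y$ shows that these edges have total weight $\sum_Es^{1-|E|}\le y$, where $y=|Y|$.

We may assume $y\ge ts$. A uniform $t$-subset of $Y$ contains a given edge $E$ with probability at most
$$(t/y)^{|E|}=s^{1-|E|}\,\frac ty\Bigl(\frac{ts}y\Bigr)^{|E|-1}\le s^{1-|E|}\,\frac{t^2s}{y^2}.$$
It always contains some edge, so the union bound gives $1\le t^2s/y$. This proves the claim.

*Part (b).* The claim and (4) give $|X\cap Q|\le t^2s\le s_\ell\le s_1$. Hence $h_\ell(S)\le|X|\le s_1+|S\setminus Q|$. Average over $\ell$.

*Part (a), upper bound.* Take a maximizer for $S+j$ and delete $j$ from it. The result is a candidate for $S$. Its penalty is no larger, and the profits of its elements are no smaller. Thus $h_\ell(S+j)\le h_\ell(S)+a_j^\ell(S)$. Average over $\ell$.

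*Part (a), lower bound.* We first bound the effect of $j$ on the profits of $X$. For $x\in X$, an edge counted in $D^\ell_x(S+j)-D_x^\ell(S)$ has the form $T+j+x$. Here $T\subseteq S$, $|T|\le t_\ell-2$, and $x$ lies in the $H_\ell$-link of $T+j$. By the tower property and the claim, this link contains at most $t^2s$ elements of $X$. Using $|S|<K$ and (4),
$$\sum_{x\in X}\bigl(D_x^\ell(S+j)-D_x^\ell(S)\bigr)\le t^2s\sum_{i=0}^{t_\ell-2}K^is_\ell^{-i-1}\le\frac{t^2s}{s_\ell}C_\ell^{t_\ell-1}\le\frac1{L^2}.$$
So the profits of $X$ fall by at most $1/L$ in total.

Both $X$ and $X+j$ are candidates for $S+j$, and $P_{\ell+1}(X+j)-P_{\ell+1}(X)\le D_j^{\ell+1}(S)$. Therefore
$$h_\ell(S+j)-h_\ell(S)\ge\bigl(a_j^\ell(S)-D_j^{\ell+1}(S)\bigr)^+-\frac1L\ge a_j^{\ell+1}(S)-\frac2L .$$
For the last step, note that $a_j^{\ell+1}(S)=0$ if $D_j^{\ell+1}(S)\ge1/L$. Otherwise use $a_j^\ell(S)\ge a_j^{\ell+1}(S)$.

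Finally, $\sum_{\ell=1}^La_j^{\ell+1}(S)\ge L\mu_j(S)-1$. Averaging over $\ell$ gives $h_S(j)\ge\mu_j(S)-3/L$. □

### Proof of Lemma 4.4

Clearly $f(\emptyset)=0$. Since every $h^i$ is nonnegative, a set of size at least $K$ has value $k$, and every answer to it is $k$. Any other query $Q$ of round $i$ belongs to $\mathcal F_i$. Then $\pi_i(Q)=1$, so $\omega_{i'}(Q)=0$ for $i'>i$. Hence $f$ agrees with all answers.

Define $G^{r+1}=h^{r+1}$ and $G^i=\pi_ih^i+(1-\pi_i)G^{i+1}$, so that $G=G^1$. Let $|S|<K$, $j\notin S$ and $i\le r$. Write $\pi=\pi_i(S)$, $\pi'=\pi_i(S+j)$ and $d=d_i(S)$. Then
$$G^i_S(j)=\pi'h^i_S(j)+(1-\pi')G^{i+1}_S(j)-(\pi-\pi')\bigl(h^i(S)-G^{i+1}(S)\bigr).\tag{5}$$

By Lemmas 4.2 and 4.3(b), $h^{i'}(S)\in[0,d]$ for all $i'\ge i$. Hence $|h^i(S)-G^{i+1}(S)|\le d$. Since $d\le d_i(S+j)\le d+1$,
$$0\le\pi-\pi'\le\pi'\bigl((1+1/d)^{1/L}-1\bigr)\le\frac{\pi'}{Ld}.$$
So the last term of (5) has absolute value at most $\pi'/L$. Unrolling (5) gives
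$$G_S(j)=\sum_i\omega_i(S+j)\bigl(h_S^i(j)+e_i\bigr)\qquad\text{with }|e_i|\le1/L.$$
Put $\bar\mu_j(S)=\sum_i\omega_i(S+j)\mu_j^i(S)\ge0$. Lemma 4.3(a) now gives
$$\bar\mu_j(S)-4/L\le G_S(j)\le\bar\mu_j(S)+1/L.\tag{6}$$

Next we show that $\bar\mu_j$ is non-increasing. Take independent uniform $\xi_i\in[0,1]$, and let $\iota(S)$ be the first $i$ with $\xi_i\le\pi_i(S+j)$. Then $\bar\mu_j(S)=\mathbb E\,\mu_j^{\iota(S)}(S)$. Each $\pi_i$ is non-increasing, so $\iota(S)$ is non-decreasing in $S$. The towers grow with $i$, so $\mu_j^i(S)$ is non-increasing in both $i$ and $S$. The assertion follows.

Let $\varphi(S)=|S|/\lambda+G(S)$. Take $S\subseteq T$ and $j\notin T$ with $|T|<K$. By (6) and $5/L\le(1-\gamma)/\lambda$,
$$\varphi_S(j)\ge\frac1\lambda-\frac4L+\bar\mu_j(S)\ge\gamma\Bigl(\frac1\lambda+\frac1L+\bar\mu_j(T)\Bigr)\ge\gamma\varphi_T(j).$$
This also shows $\varphi_S(j)>0$. Hence $f_S(j)=\min\{\varphi_S(j),(k-\varphi(S))^+\}\ge0$, and likewise for $T$. Since $\varphi(S)\le\varphi(T)$, we obtain $f_S(j)\ge\gamma f_T(j)$.

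If $|T|\ge K$, then $f_T(j)=0$. So monotonicity and the ratio hold for all sets. □

### Proof of Lemma 4.5

*The sampled distribution.* Put each element in $B$ independently with probability $b/|X|$, and let $A_j=B+j$. For $x\in A$ we have $\Pr[j=x,\ A_j=A]=\Pr[B=A]/b$, which gives (i). Property (ii) is clear. Finally $\Pr[|A_j|<b/2]=\mathbb E[|B|\mathbf 1_{|B|<b/2}]/b\le1/2$, which gives (iii).

*The list.* If $b<1$, use the single fan with $B=\emptyset$ and $A_j=\{j\}$. Otherwise let
$$d=\lceil\log n'\rceil,\qquad \nu=\lceil48d/\ln R\rceil\ge48,\qquad m=d\nu^2 .$$
Greedily assign to each $x\in X$ a word in $[6\nu^2]^m$, so that any two words agree in fewer than $d$ positions. This is possible because one word excludes at most a fraction $\binom md(6\nu^2)^{-d}\le(e/6)^d<1/n'$ of all words.

View the word of $x$ as an $m$-element subset $\Gamma_x$ of $\Omega=[m]\times[6\nu^2]$. For $u\in\{0,1\}^\Omega$, let $u(x)$ be the number of ones of $u$ on $\Gamma_x$.

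Let $Y$ be binomial with parameters $m$ and $1/2$. Let $\theta_0$ be the largest integer with $\Pr[Y\ge\theta_0]>b/|X|$, and put $\theta=\theta_0+d+1$. We claim that
$$\zeta:=\Pr[Y\ge\theta]\ge\frac b{2R|X|}.\tag{7}$$

By Hoeffding's inequality, $\Pr[Y>m/2+d\nu]\le e^{-2d}\le1/(2n')$. Since $b\ge1$, it follows that $\Pr[\theta_0\le Y\le m/2+d\nu]\ge b/(2|X|)$. For integers $0\le i\le m/2+d\nu+d$,
$$\frac{\Pr[Y=i+1]}{\Pr[Y=i]}=\frac{m-i}{i+1}\ge\frac{1-6/\nu}{1+6/\nu}\ge e^{-24/\nu}.$$
Shifting the interval by $d+1\le2d$ therefore multiplies its probability by at least $e^{-48d/\nu}\ge1/R$. This proves (7).

The list has one fan for each pair $(v,z)$, where $v\in\{0,1\}^\Omega$ and $z\in\{0,1\}^m$ has at least $\theta$ ones. Let $u^j$ be $v$ with its entries on $\Gamma_j$ overwritten by $z$. Set
$$B=\{x:v(x)\ge\theta_0+1\},\qquad A_j=\{x:u^j(x)\ge\theta\}.$$
Then $j\in A_j$. For $x\ne j$ we have $v(x)\ge u^j(x)-d$, so $A_j\subseteq B+j$. The choice of $\theta_0$ gives (ii).

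The pair $(j,u^j)$ is uniform among the $\zeta|X|2^{|\Omega|}$ pairs $(x,u)$ with $u(x)\ge\theta$. So, given $u^j$, the element $j$ is uniform in $A_j$, and (i) follows. At most half of these pairs have a vector $u$ whose block is smaller than $\zeta|X|/2$. With (7), this gives (iii).

The whole construction takes time $2^{O(|\Omega|)}=2^{O(d\nu^4)}$. □

### Proof of Lemma 4.6

*A successful test.* Reinsert the elements of $D'$ into $S\setminus D'$ in order. They have a single color, so $u\in D'$ is inserted into a superset of $S\setminus S[u]$. Its marginal profit is therefore at most $w(u)$, and $w(u)\le\tau_{a+2}$ because $u\notin S^a$. Also $|I'|=|D'|\ge|A|/(2q)$. Thus
$$g(S')-g(S)\ge|I'|\bigl((1-\eta/2)\tau_{a+1}-\tau_{a+2}\bigr)=|I'|\eta\tau_{a+1}/2\ge\rho|A|\tau_a .$$
In Step 2(c), $|A|\ge b/(4R)=\rho^2\sigma_a/(64R)$. This gives the stated gain.

*Good fans.* A failed test marks at least a fraction $\eta/(4q)=2\rho$ of its block. Its outcome depends only on the block, as $S$ and $a$ are fixed. By (i) and (iii), a uniform $j$ is useful in a random fan with probability at least $\rho$. So with probability at least $\rho/2$, the fan has at least $\rho|X|/2$ useful elements. By (ii) and Markov's inequality, $\Pr[|B|>4b/\rho]\le\rho/4$. Hence the fan is good with probability at least $\rho/4$.

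*Filtering.* In Step 2(d), each useful $j$ is spanned or slow in $A_j$. If it is spanned, then it lies in the span of $A_j-j\subseteq B$ in $\mathcal M'/S^a$. The set $X$ is a union of at most $|X|/\sigma_a$ independent sets of this matroid. Each of them has at most $|B|\le\rho\sigma_a/4$ elements in the span of $B$.

So at most $\rho|X|/4$ useful elements are spanned, and at least $\rho|X|/4$ are slow and leave $X$. Since $(1-\rho/4)^\Delta qn<1$, the loop runs at most $\Delta$ times. □

### Proof of Lemma 4.7

Let $U$ be the union of the sets $B$ used so far in Step 2(d). We maintain the following invariant:
$$\gamma\, g_T(j)\le\tau_a\quad\text{for every }j\text{ of level }a\text{ and every }T\supseteq S\cup U.\tag{8}$$
Initially $\gamma g_T(j)\le g(\{j\})\le\tau_0$. When $j$ moves to level $a+1$, its marginal profit on a subset of $S\cup(A_j-j)\subseteq S\cup B$ is below $\tau_{a+1}$. So (8) is preserved.

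Just before $B$ joins $U$, its elements have level $a$. Then (8) gives
$$\gamma g_{S\cup U}(B)\le|B|\tau_a\le\sigma_a\tau_a=\frac{\eta g(S)}{\Lambda\Delta}.$$
At the end we therefore have $\gamma g_S(U)\le\eta g(S)$. Let $a(z)$ be the final level of $z$. By monotonicity and (8),
$$\gamma g_S(Z)\le\eta g(S)+\sum_{z\in Z\setminus S}\tau_{a(z)}.\tag{9}$$

For $a<\Lambda$ let $Z_a=\{z\in Z\setminus S:a(z)\le a\}$. Every element of $Z_a$ is a leftover of some level $a'\le a$. Level $a'$ has at most $\Delta$ sets of leftovers. Each has rank at most $\sigma_{a'}$ in $\mathcal M'/S^{a'}$, and hence also in $\mathcal M'/S^a$, because $S^{a'}\subseteq S^a$. As $Z_a$ is independent,
$$|Z_a|\le|S^a|+\Delta\sum_{a'\le a}\sigma_{a'}.$$
Consequently
$$\sum_{z\in Z\setminus S}\tau_{a(z)}\le k\tau_\Lambda+\sum_{a<\Lambda}(\tau_a-\tau_{a+1})|Z_a|\le k\tau_\Lambda+\sum_{a<\Lambda}(\tau_a-\tau_{a+1})|S^a|+\Delta\sum_{a<\Lambda}\sigma_a\tau_a .$$
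The first and third terms on the right are each at most $\eta g(S)$. An element $u$ lies in $S^a$ only if $\tau_a<(1-\eta)^{-2}w(u)$. By telescoping, it contributes at most $(1-\eta)^{-2}w(u)$ to the second term. Substituting into (9) completes the proof. □

### Proof of Lemma 4.8

The calculation adapts that of [7]. Write $F_a=F_a(S)$ and $\beta_a=(1+\kappa)^{a-1}$, and note that $F_0=0$. Telescoping within each color gives
$$\gamma\sum_{u\in S}w(u)=\sum_{i=1}^q\bigl[g(S)-g(S\setminus(N\times\{i\}))\bigr]=\sum_{a=1}^q\beta_a(F_a-F_{a-1}).$$
For an optimal set $O$, monotonicity gives
$$\sum_{i=1}^qg_S(O\times\{i\})\ge\sum_{a=1}^q\beta_a(\mathtt{OPT}-F_a).$$
Apply Lemma 4.7 to each $O\times\{i\}$, average over $i$, and multiply by $\gamma(1-\eta)^2$. This yields
$$\kappa\sum_a\beta_a(\mathtt{OPT}-F_a)\le\sum_a\beta_a(F_a-F_{a-1})+3\eta g(S).$$
The terms $F_a$ with $a<q$ cancel, and we are left with
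$$\bigl((1+\kappa)^q-1\bigr)\mathtt{OPT}\le(1+\kappa)^qF_q+3\eta g(S).$$

We have $g(S)\le q(1+\kappa)^q\,\mathtt{OPT}$. Also $q\ln(1+\kappa)\ge q\kappa-q\kappa^2/2\ge\gamma^2-2/q$, so $(1+\kappa)^{-q}\le e^{-\gamma^2}+2/q$. Therefore
$$f(S_{[q]})=F_q\ge\bigl(1-e^{-\gamma^2}-5/q\bigr)\mathtt{OPT}\ge\bigl(1-e^{-\gamma^2}-\varepsilon\bigr)\mathtt{OPT}.\qquad\square$$
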